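# When Does Symmetric Trimming Identify a Binary-Choice Regression Model?

Claude

*Autonomous unpublished manuscript*

The maximum symmetrically-trimmed likelihood estimator (MSTLE) of logit and probit models discards the observations with the most extreme fitted probabilities. MSTLE and its adaptive version have been reported to be consistent and asymptotically normal. We ask what they estimate on uncontaminated data. Without an intercept, both are consistent for every symmetric log-concave design in any dimension. With an intercept, a comparison of two entropies decides the outcome for one log-concave regressor and, in the adaptive case, for any number of Gaussian regressors. Apart from ties, the estimator is either consistent or all its slope estimates converge to zero. The latter happens in the logit model with a standard normal regressor and both coefficients equal to one. With an intercept, no continuous loss and no bias correction make symmetric trimming Fisher consistent at all parameters. Finally, given a fixed positive amount of trimming, at least two parameters, and an everywhere positive log-concave design density, MSTLE is never $\sqrt n$-consistent. We derive its cube-root limit in the consistent cases above.

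JEL classification: C13, C25

Keywords: binary-choice regression, cube-root asymptotics, Fisher consistency, floating body, trimming

## 1. INTRODUCTION

A few misclassified observations can ruin the maximum likelihood estimator (MLE) of a logit model (Croux et al. 2002). The usual remedies modify the likelihood or downweight leverage points (Carroll and Pederson 1993; Bianco and Yohai 1996; Gervini 2005). Another remedy deletes the least likely observations (Müller and Neykov 2003; Awasthi et al. 2022), but this tends to separate binary data.

Čížek (2006) therefore proposed MSTLE, which deletes the observations with fitted probabilities closest to 0 or 1, whatever their responses. Čížek (2007) added an adaptive choice of the amount of trimming. Building on the theory of general trimmed estimation (Čížek 2008), he stated that MSTLE is asymptotically normal and that adaptive MSTLE is asymptotically equivalent to MLE. These are Theorems 2 and 3 of the discussion paper, which is the version examined here. We know of no later analysis of these claims.

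The claims are plausible because selecting a sample on the regressors does not bias a conditional likelihood. Here, however, the parameter selects the sample on which it is judged. The true parameter retains exactly the responses that are hardest to predict, and a false parameter may win by retaining easier ones. When does the true parameter win nevertheless?

We show that the answer is geometric. The true parameter wins in symmetric log-concave designs without an intercept, because quantiles of the absolute index are then norms (Meyer and Reisner 1991; Bobkov 2010). An intercept creates a new competitor: an arbitrarily small slope of the wrong sign, which predicts nothing but selects the most homogeneous part of the sample. For the designs named in the abstract, we prove that this is the only competitor that matters, which yields an exact criterion for consistency. We also show that the random responses at the edge of the retained set cause cube-root behavior in the sense of Kim and Pollard (1990). In particular, both theorems quoted above fail for logit with Gaussian regressors.

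Section 2 defines the estimators and the two competing values of their criterion. Section 3 contains the results and Section 4 gives numerical examples. Auxiliary facts and proofs are in Appendices A and B.

## 2. BINARY-CHOICE MODEL AND SYMMETRIC TRIMMING

Consider the model
$$P(y=1\mid \mathbf x)=F(t),\qquad t=\mathbf x^\top\beta_0,\qquad \mathbf x\in\mathbb R^p. \tag{1}$$
The regressors are $\mathbf z\in\mathbb R^d$. Without an intercept, $\mathbf x=\mathbf z$ and $\beta=\mathbf b$. With an intercept, $\mathbf x=(1,\mathbf z^\top)^\top$ and $\beta=(a,\mathbf b^\top)^\top$.

The link $F$ is symmetric, so the log-likelihood contribution is $l(\mathbf x,y;\beta)=\ln F\{(2y-1)\mathbf x^\top\beta\}$. We write $f=F'$, $L=\ln\{F/(1-F)\}$, and $I=fL'$. Further, $H(\pi)=-\pi\ln\pi-(1-\pi)\ln(1-\pi)$ is the entropy, $\mathrm{KL}(\pi,\pi')$ is the Kullback–Leibler divergence between Bernoulli laws, and $E[X;S]=E[X1_S]$.

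### 2.1. The estimators

MSTLE ranks observations by $\min_y l(\mathbf x_i,y;\beta)=\ln F(-|\mathbf x_i^\top\beta|)$. For $h=[\lambda n]$, let $R_{n,\lambda}(\beta)$ be the $h$th smallest value of $|\mathbf x_i^\top\beta|$, and put
$$A_{n,\lambda}(\beta)=\frac1h\sum_{i=1}^n l(\mathbf x_i,y_i;\beta)\,1\{|\mathbf x_i^\top\beta|\le R_{n,\lambda}(\beta)\}. \tag{2}$$

Fix a grid $0<\lambda_1<\dots<\lambda_M\le1$ with $\lambda_1<1$. Let $(\hat\lambda,\hat\beta)$ maximize (2) over this grid and a parameter space $B$. Because the supremum need not be attained, we allow an optimization error of $n^{-2}$. MSTLE is the case $M=1$. Adaptive MSTLE is the case $\lambda_1=2/3$, $\lambda_M=1$.

### 2.2. Two competing values

For $\mathbf b\ne0$, let $G_\beta$ be the distribution function of $|\mathbf x^\top\beta|$ and $R_\alpha(\beta)$ its lower $\alpha$-quantile. The retained slab is $S_\lambda(\beta)=\{|\mathbf x^\top\beta|\le R_\lambda(\beta)\}$, and the population criterion is $A_\lambda(\beta)=E[l(\mathbf x,y;\beta)\mid S_\lambda(\beta)]$. At the *true* parameter it equals
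$$T_\lambda=-E[H\{F(t)\}\mid S_\lambda(\beta_0)].$$
This value increases strictly with $\lambda$ (cf. Čížek 2007, Lemma 1).

Next, let $\pi_\lambda^+$ and $\pi^-_\lambda$ be the means of $y$ over the upper and lower tails of $t$ of probability $\lambda$. Let $\pi_\lambda$ be one of the two that is farthest from $1/2$. Fitting a *constant* on the corresponding tail gives
$$C_\lambda=-H(\pi_\lambda),$$
which decreases strictly with $\lambda$. In a model with an intercept, $B^*$ denotes the set of points with $a=F^{-1}(\pi_{\lambda_1})$ and $\mathbf b=0$. It has two elements if both tails qualify, and one otherwise.

## 3. PROPERTIES OF MSTLE AND ADAPTIVE MSTLE

The following conditions are used throughout.

**Assumptions**

1. $F$ is the logistic or the standard normal distribution function.
2. The observations are independent copies of $(\mathbf x,y)$ satisfying (1) with $\mathbf b_0\neq0$. The vector $\mathbf z$ has a Lebesgue density and finite second moments.
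3. $B$ is compact. Its interior contains $\beta_0$ and, if there is an intercept, $B^*$.

We consider three classes of designs.

- **D1.** There is no intercept, and $\mathbf z$ has an even log-concave density.
- **D2.** There is an intercept, $d=1$, and $z$ has a log-concave density.
- **D3.** There is an intercept, and $\mathbf z$ is Gaussian with a nonsingular covariance matrix $\Sigma$.

### 3.1. Consistency and collapse

Let $K_\alpha(\beta)$ be the probability that $y=1\{\mathbf x^\top\beta>0\}$, given that the rank $G_\beta(|\mathbf x^\top\beta|)$ equals $\alpha$. Then $K_\alpha(\beta_0)=F\{R_\alpha(\beta_0)\}$. Conditioning on the rank gives
$$\lambda\{T_\lambda-A_\lambda(\beta)\}=\int_0^\lambda \mathrm{KL}\big(K_\alpha(\beta_0),F\{R_\alpha(\beta)\}\big)\,d\alpha+\int_0^\lambda\{K_\alpha(\beta_0)-K_\alpha(\beta)\}L\{R_\alpha(\beta)\}\,d\alpha. \tag{3}$$
The first integral is nonnegative. The next lemma controls the second by showing that the true index classifies best at every rank separately.

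**Lemma 1** *Let Assumptions 1–2 hold and $\mathbf b\neq0$. Suppose either D1, or D2 and $bb_0>0$. Then $K_\alpha(\beta)\le K_\alpha(\beta_0)$ for almost all $\alpha$. Moreover, $A_\lambda(\beta)<T_\lambda$ for every $\lambda\in(0,1]$ and $\beta\ne\beta_0$.*

**Theorem 1** *Under Assumptions 1–3 and D1, almost surely $\hat\lambda=\lambda_M$ eventually and $\hat\beta\to\beta_0$.*

With an intercept, Lemma 1 does not cover slopes of the wrong sign, and these can win.

**Theorem 2** *Let Assumptions 1–3 hold in a model with an intercept. Put $T=T_{\lambda_M}$ and $C=C_{\lambda_1}$.*

*(a) If $C>T$, there is a neighborhood of $\beta_0$ that almost surely contains $\hat\beta$ for only finitely many $n$.*

*(b) Suppose either D2, or D3 and $\lambda_M=1$. Then almost surely:*

- *if $T>C$, then $\hat\lambda=\lambda_M$ eventually and $\hat\beta\to\beta_0$;*
- *if $C>T$, then $\hat\lambda=\lambda_1$ eventually and the distance from $\hat\beta$ to $B^*$ tends to zero. In particular, $\hat{\mathbf b}\to0$.*

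Thus, in designs D2 and D3 with $T\ne C$, adaptive MSTLE either eventually coincides with MLE or trims as much as it can and reports that no regressor matters. We call the second outcome *collapse*. The theorem does not cover $T=C$. For D3 with $d\ge2$ and $\lambda_M<1$, only part (a) is available.

**Corollary 1** *Let Assumptions 1–2 hold in a model with an intercept.*

*(a) For any design, grid, $a_0\ne0$, and direction of $\mathbf b_0$, we have $C>T$ once $\|\mathbf b_0\|$ is small enough.*

*In (b)–(d), let $t\sim N(\mu,\sigma^2)$, $\lambda_1=2/3$, and $\lambda_M=1$. Put $\zeta=\Phi^{-1}(2/3)\approx0.431$ and $m=\tfrac32\Phi'(\zeta)$.*

*(b) Fix $\kappa=|\mu|/\sigma$ and put $\kappa_0=(1-m^2)/(2m)\approx0.644$. For small $\sigma$, $C>T$ if $\kappa>\kappa_0$, and $T>C$ if $\kappa<\kappa_0$.*

*(c) For large $\sigma$, the same holds with $\zeta$ in place of $\kappa_0$.*

*(d) For every fixed $\sigma$, $C>T$ once $|\mu|$ is large enough.*

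Part (d) concerns rare events such as bankruptcies. Part (c) shows that mild imbalance suffices: in the strong-signal limit, collapse occurs as soon as one response has probability above $2/3$.

### 3.2. Asymptotic distribution

Fix $\lambda<1$ and put $q=R_\lambda(\beta_0)$. Let $\nu$ be the conditional law of $\mathbf x$ given $|t|=q$, multiplied by the density of $|t|$ at $q$. Let $\bar{\mathbf x}$ be the conditional mean of $\mathrm{sign}(t)\mathbf x$ given $|t|=q$, and put $\xi=\mathrm{sign}(t)\mathbf x-\bar{\mathbf x}$. Define
$$\mathcal I_\lambda=E[I(t)\mathbf x\mathbf x^\top;S_\lambda(\beta_0)],\qquad J=\mathcal I_\lambda-f(q)L(q)\int\xi\xi^\top d\nu.$$
Let $Z$ be the continuous centered Gaussian process on $\mathbb R^p$ with $Z(0)=0$ and
$$E\{Z(\mathbf u)-Z(\mathbf u')\}^2=\tau^2\int|\xi^\top(\mathbf u-\mathbf u')|\,d\nu,\qquad \tau^2=F(q)F(-q)L(q)^2.$$

**Theorem 3** *Let Assumptions 1–3 hold with $M=1$, $\lambda_1=\lambda<1$, and $p\ge2$. Suppose that $\mathbf z$ has a log-concave density that is positive on all of $\mathbb R^d$.*

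*(a) The sequence $n^{1/3}(\hat\beta-\beta_0)$ does not converge to zero in probability.*

*(b) If $\hat\beta$ is consistent and $J$ is positive definite, then*
$$n^{1/3}(\hat\beta-\beta_0)\to\arg\max_{\mathbf u}\{Z(\mathbf u)-\tfrac12\mathbf u^\top J\mathbf u\}$$
*in distribution. The maximizer is almost surely unique and nonzero.*

*(c) Both conditions in (b) hold under D1, and under D2 if $T_\lambda>C_\lambda$.*

Logit with independent Gaussian observations satisfies Assumptions 1–8 of Čížek (2007). Hence, Theorem 3(a) contradicts his Theorem 2, and Example 1 below contradicts his Theorem 3. Removing a thin neighborhood of $\{\mathbf b=0\}$ from $B$ does not help, because the proof of our Theorem 2(a) needs only one competitor with a nonzero slope.

### 3.3. Possible repairs

One might change the loss, add a bias correction, or replace hard rejection by smooth weights. Let $\rho(0,\cdot)$ and $\rho(1,\cdot)$ be continuous. Let $w:[0,1]\to[0,\infty)$ be nonincreasing, vanish near 1, and have a positive integral. Let $c(\beta)$ be any real function, which may depend on the design. Consider
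$$Q(\beta;\beta_0)=E_{\beta_0}\big[\rho(y,\mathbf x^\top\beta)\,w\{G_\beta(|\mathbf x^\top\beta|)\}\big]+c(\beta).$$

**Theorem 4** *Let Assumptions 1–2 hold in a model with an intercept. For every design and every such $\rho$, $w$, and $c$, there is a $\beta_0$ with $\mathbf b_0\neq0$ that is not the unique maximizer of $Q(\cdot\,;\beta_0)$ over $\{\mathbf b\ne0\}$.*

The difficulty lies in comparing parameters on different subsamples. It disappears if the subsample is held fixed during each fit, as in the concentration steps of Rousseeuw and Van Driessen (2006).

**Proposition 1** *Let Assumptions 1–3 hold, and let $\hat\beta^0$ be any statistic with a nonzero slope. Let $\hat\beta^{k+1}$ be the MLE over $B$ based on the observations that (2) retains at $\hat\beta^k$. For every fixed $k\ge2$, $\sqrt n(\hat\beta^k-\beta_0)\to N(0,\mathcal I_\lambda^{-1})$ in distribution.*

A few such steps therefore do not in general compute MSTLE, and simulations based on them need not reveal the effects in Theorems 2 and 3. Proposition 1 makes no claim about robustness.

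## 4. EXAMPLES

For logit with $t\sim N(\mu,\sigma^2)$ and $\mu\geq0$, the condition $C>T$ can be checked by hand. Appendix B shows that
$$1-\pi^+_\lambda\le\frac{W}{1+W},\qquad W=\frac{e^{-\mu+\sigma^2/2}}{\lambda}\,\Phi\{\Phi^{-1}(\lambda)-\sigma\}, \tag{4}$$
$$H\{F(s)\}\ge e^{-ks^2}\ln2,\qquad k=\frac1{8\ln2}. \tag{5}$$

**Example 1.** Let $\mu=\sigma=1$, so that about 70% of the responses equal one. For $\lambda=2/3$, (4) gives $1-\pi^+_\lambda<0.206$, and thus $-C_{2/3}<0.509$. Integrating (5) gives
$$-T_1\ge (1+2k)^{-1/2}e^{-k/(1+2k)}\ln2>0.520.$$
Adaptive MSTLE therefore collapses, whatever the number of Gaussian regressors forming the index.

**Example 2.** The simulations of Čížek (2007) use $\beta_0=(0.5,1,-1)^\top$ and standard normal regressors, so $\mu=0.5$ and $\sigma^2=2$. Take $\lambda=2/3$, the value given there for maximal breakdown point (the tables there use $0.75$).

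By (4), $1-\pi_\lambda^+<0.287$ and $-C_{2/3}<0.600$. Next, $P(|t|\le1.46)>2/3$, and the density of $|t|$ is nonincreasing because $\mu\le\sigma$. Hence $E[t^2\mid S_\lambda(\beta_0)]\le1.46^2/3<0.711$. By (5) and Jensen's inequality, $-T_{2/3}>0.609$. This MSTLE is therefore inconsistent by Theorem 2(a).

## 5. CONCLUSION

Symmetric trimming identifies logit and probit models without an intercept for all symmetric log-concave designs. With an intercept, it fails at some parameter values for every design with a density and finite variance. In designs D2 and D3, a single inequality separates efficiency of adaptive MSTLE from collapse. Under the conditions of Theorem 3, fixed trimming also forfeits the $\sqrt n$ rate.

We have not found the exact consistency region for fixed trimming with several Gaussian regressors and an intercept, or for general multivariate log-concave designs with an intercept.

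## A. Auxiliary facts

**Links.** Both links have an even density with $f'<0$ on $(0,\infty)$, and $-1\le(\ln F)''<0$. On $[0,\infty)$, $L$ is convex and $I$ is strictly decreasing. This is immediate for logit. For probit, the hazard $\chi=f/(1-F)$ is convex with $0<\chi'<1$ (Sampford 1953). The claims then follow from $L'(s)=\chi(s)+\chi(-s)$, $I(s)=\chi(s)\chi(-s)$, and $(\ln\chi)''=\chi'-1<0$.

**Floating-body theorem.** *If $\mathbf z$ has an even log-concave density, then for every $\alpha\in(0,1)$ the $\alpha$-quantile of $|\mathbf z^\top\mathbf b|$ is a norm in $\mathbf b$.* For uniform laws on convex bodies, this is due to Meyer and Reisner (1991) and, independently, K. Ball. For log-concave laws, see Lagoa et al. (2005) and Bobkov (2010).

**Convexity under D2.** The function $(c,r)\mapsto P(|z-c|\le r)$ is log-concave (Prékopa 1973). Hence the $\alpha$-quantile $r_\alpha(c)$ of $|z-c|$ is convex in $c$. Its perspective $R_\alpha(a,b)=|b|r_\alpha(-a/b)$ is therefore convex and positively homogeneous on $\{bb_0>0\}$.

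**Lemma 2** *Under Assumptions 1–3, $A_\lambda$ is continuous on $\{\mathbf b\neq0\}$, and $A_{n,\lambda}\to A_\lambda$ uniformly on $B\cap\{\mathbf b\ne0\}$ almost surely. On $\{\mathbf b=0\}$, $A_{n,\lambda}\le-H(\bar y_n)$, where $\bar y_n$ is the mean response.*

*Proof.* Continuity follows by dominated convergence, since hyperplanes are null sets. Slabs form a VC class. For fixed $c$, the functions $\{l(\mathbf x,y;\beta)-c\}1\{|\mathbf x^\top\beta|\le r\}$ form a VC-subgraph class, because $\ln F$ is monotone. Their envelope is a multiple of $1+\|\mathbf x\|^2$, so both classes obey uniform strong laws.

Almost surely, no hyperplane contains more than $d$ of the $\mathbf z_i$. A sample slab thus contains between $h$ and $h+2d$ points, and its probability tends to $\lambda$ uniformly in $\beta$. It is nested with $S_\lambda(\beta)$, so their symmetric difference has uniformly vanishing probability. This gives uniform convergence. If $\mathbf b=0$, all observations tie and enter (2), and the bound follows from $l\le0$ and $h\le n$. $\square$

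## B. Proofs

**Proof of Lemma 1.** Put $v=\mathbf x^\top\beta$ and $\varepsilon=\mathrm{sign}(v)$, and write $E_\alpha$ for expectation given $G_\beta(|v|)=\alpha$. Then $K_\alpha(\beta)=E_\alpha F(\varepsilon t)$. Abbreviate $R=R_\alpha(\beta_0)$.

*Step 1: $E_\alpha[\varepsilon t]\le R$ for almost all $\alpha$.* We use an integrated form of the formula for the derivative of a quantile (cf. Gouriéroux et al. 2000). Let
$$U(s)=\int_\alpha^1R_\gamma(\beta+s\beta_0)\,d\gamma=\max_{P(D)=1-\alpha}E[|v+st|;D].$$
The maximum is attained at $D_s=S_\alpha(\beta+s\beta_0)^c$, so
$$E[|v+st|-|v|;D_0]\le U(s)-U(0)\le E[|v+st|-|v|;D_s].$$
As $s\downarrow0$, $1_{D_s}\to1_{D_0}$ in probability. Hence $U'(0+)=E[\varepsilon t;D_0]$.

By Appendix A, $R_\gamma(\beta+s\beta_0)\le R_\gamma(\beta)+sR_\gamma(\beta_0)$. Subtracting the derivatives for two values of $\alpha$ gives
$$\int_{\alpha_1}^{\alpha_2}E_\gamma[\varepsilon t]\,d\gamma\le\int_{\alpha_1}^{\alpha_2}R_\gamma(\beta_0)\,d\gamma$$
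for all $\alpha_1<\alpha_2$, which proves the claim.

*Step 2.* Let $[s]_k=\max\{-k,\min(s,k)\}$. We show that, for almost all $\alpha$,
$$E_\alpha[\varepsilon t]_k\le\min(k,R)\quad\text{for all }k>0. \tag{6}$$
The bound by $k$ is trivial.

Under D1, the law of $\mathbf z$ conditioned on $|t|\le j$ is again even and log-concave, so Step 1 applies to it. Under this law, the value $|v|=R_\alpha(\beta)$ has rank at most $\min\{1,\alpha/P(|t|\le j)\}$, whereas the value $|t|=R$ has exactly this rank. Step 1 therefore yields $E_\alpha[\varepsilon t\,1\{|t|\le j\}]\le R$. Now
$$[s]_k=\int_k^\infty s\,1\{|s|\le j\}\,kj^{-2}\,dj,$$
and $kj^{-2}$ is a probability density on $(k,\infty)$. Fubini's theorem gives (6).

Under D2, given the rank, $z$ takes at most the two values $c\pm r$, where $c=-a/b$. Since $bb_0>0$, the corresponding values $X_1\ge X_2$ of $\varepsilon t$ have sum $2|b_0|r>0$. If $X_2\ge-k$, clipping can only lower them, and Step 1 gives (6). If $X_2<-k$, then $X_1>-X_2>k$, so $[X_i]_k\le(k/X_1)X_i$ for $i=1,2$. Again Step 1 gives (6).

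*Step 3.* We have $F(s)=\frac12+\int_0^\infty[s]_k\{-f'(k)\}\,dk$. Integrating (6) yields $K_\alpha(\beta)\le F(R)=K_\alpha(\beta_0)$, and (3) gives $A_\lambda(\beta)\le T_\lambda$.

Suppose equality holds. Then, for almost all $\alpha<\lambda$, $R_\alpha(\beta)=R$ and (6) is an equality for every $k$. Taking $k=R$ shows that $\varepsilon t\ge R$ almost surely given the rank. Letting $k\to\infty$ shows that $\varepsilon t=R=\varepsilon v$. Thus $t=v$ with positive probability, and $\beta=\beta_0$. $\square$

The inequality $K_\alpha(\beta)\le K_\alpha(\beta_0)$ used only that the true link has a smooth even density that is nonincreasing on $[0,\infty)$. We use this observation below.

**Proof of Theorem 1.** As $\beta\to0$, $A_\lambda(\beta)\to-\ln2<T_\lambda$. So $A_\lambda$ extends continuously to $B$. By Lemma 1 and the monotonicity of $T_\lambda$, its unique maximizer over the grid and $B$ is $(\lambda_M,\beta_0)$. Apply Lemma 2, noting that $A_{n,\lambda}(0)\le-\ln2$. $\square$

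**Proof of Theorem 2.** (a) Let $a^*=F^{-1}(\pi_{\lambda_1})$. It is positive if $\pi_{\lambda_1}$ comes from the upper tail and negative otherwise. Let $\beta_s$ have intercept $a^*$ and slope $-s\mathbf b_0$.

The slab $S_{\lambda_1}(\beta_s)$ is an interval in $\mathbf z^\top\mathbf b_0$ with center $a^*/s$ and probability $\lambda_1$. As $s\downarrow0$, it approaches the tail defining $\pi_{\lambda_1}$, while $\mathbf x^\top\beta_s\to a^*$. Therefore
$$A_{\lambda_1}(\beta_s)\to C. \tag{7}$$
If $C>T$, continuity gives $A_\lambda<(C+T)/2$ near $\beta_0$ for every $\lambda$ in the grid. Lemma 2 and (7) prove (a).

(b) Let $\Sigma$ be the covariance matrix of $\mathbf z$. Split $B\cap\{\mathbf b\ne0\}$ into $B^+$, where $\mathbf b^\top\Sigma\mathbf b_0>0$, and its complement $B^-$. Put $v=\mathbf x^\top\beta$.

Under D3, $t$ given $v$ is normal with mean $a'+b'v$ and constant variance, and $b'$ has the sign of $\mathbf b^\top\Sigma\mathbf b_0$. Hence $P(y=1\mid v)=\tilde F(a'+b'v)$, where $\tilde F$ is the convolution of $F$ with a centered, possibly degenerate, normal law. Its density is even and nonincreasing on $[0,\infty)$.

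*Step 1: on $B^+$, $A_\lambda(\beta)<T$ unless $(\lambda,\beta)=(\lambda_M,\beta_0)$.* Under D2, this is Lemma 1. Under D3 with $\lambda=1$, it is the information inequality.

Under D3 with $\lambda<1$, apply the observation after the proof of Lemma 1 to the scalar regressor $v$ and the true link $\tilde F$. It gives $K_\alpha(\beta)\le\tilde K_\alpha$, where $\tilde K_\alpha$ is the $\alpha$-quantile of $\tilde F(|a'+b'v|)$. The calculation behind (3) then shows that
$$A_\lambda(\beta)\le-\frac1\lambda\int_0^\lambda H(\tilde K_\alpha)\,d\alpha<-\int_0^1H(\tilde K_\alpha)\,d\alpha=-EH\{P(y=1\mid v)\}\le T_1.$$
The last step is Jensen's inequality.

*Step 2: on $B^-$, $A_\lambda(\beta)\le C$.* Put $S=S_\lambda(\beta)$ and $\bar\pi=E[y\mid S]$, which lies in $[\pi_\lambda^-,\pi_\lambda^+]$. The function $P(y=1\mid v)$ is nonincreasing and $L(v)$ is increasing, so their covariance given $S$ is nonpositive. Since $l=yL(v)+\ln\{1-F(v)\}$,
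$$A_\lambda(\beta)\le-H(\bar\pi)-E[\mathrm{KL}\{\bar\pi,F(v)\}\mid S]\le C_\lambda\le C. \tag{8}$$

*Step 3.* By Steps 1–2 and (7), the supremum of $A_\lambda(\beta)$ is $\max(T,C)$. As $-H(\bar y_n)\to C_1<C$, Lemma 2 shows that almost surely $\hat{\mathbf b}\ne0$ eventually and $A_{\hat\lambda}(\hat\beta)\to\max(T,C)$. Consider any subsequence along which $\hat\lambda=\lambda$, $\hat\beta\to\beta$, and the corresponding $\bar\pi$ converges to some $\pi$.

Suppose $T>C$. If $\mathbf b=0$, the fitted probabilities tend to a constant, so $\limsup A_\lambda(\hat\beta)\le-H(\pi)\le C$, a contradiction. Thus $\mathbf b\ne0$, and $A_\lambda(\beta)=T$ by continuity. Steps 1–2 give $(\lambda,\beta)=(\lambda_M,\beta_0)$.

Suppose $C>T$. Then $\hat\beta\in B^-$ eventually, and all inequalities in (8) become equalities in the limit. Hence $\lambda=\lambda_1$, and $\pi$ is one of the admissible values of $\pi_{\lambda_1}$. By Pinsker's inequality, $E[\{F(\mathbf x^\top\beta)-\pi\}^2;S]\to0$ along a sequence of sets $S$ of probability $\lambda_1$. So $F(\mathbf x^\top\beta)=\pi$ with positive probability. This forces $\mathbf b=0$ and $\beta\in B^*$. $\square$

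**Proof of Corollary 1.** Put $\psi(s)=-H\{F(s)\}$, so that $\psi'=fL$. By symmetry, assume $a_0>0$ in (a) and $\mu\geq0$ in (b)–(d).

(a) Write $t=a_0+sX$ and let $s\downarrow0$. Then $T\le T_1=\psi(a_0)+s\psi'(a_0)EX+o(s)$. The value $-H(\pi^+_{\lambda_1})\le C$ has the same expansion with $EX$ replaced by the upper-tail mean of $X$, which is strictly larger.

(b) As $\sigma\to0$,
$$T+\ln2\sim2f(0)^2\sigma^2(\kappa^2+1),\qquad C+\ln2\sim2f(0)^2\sigma^2(\kappa+m)^2.$$

(c) As $\sigma\to\infty$, $-\sigma T$ has a finite positive limit. If $\kappa>\zeta$, then $1-\pi_{2/3}\le F\{-(\kappa-\zeta)\sigma\}$, so $C$ tends to zero exponentially fast. If $\kappa<\zeta$, then $\pi_{2/3}\to\frac32\Phi(\kappa)\in[\frac34,1)$, so $C$ stays away from zero.

(d) Let $X\sim N(0,1)$, $\eta=F(-\mu-\sigma X)$, and $\bar\eta=E[\eta\mid X>-\zeta]$. Then $T/C=EH(\eta)/H(\bar\eta)$. Let $\mu\to\infty$. For logit, $\eta/\bar\eta$ tends to $e^{-\sigma X}/E[e^{-\sigma X}\mid X>-\zeta]$, whose mean exceeds one. For probit, $\eta/\bar\eta\to\infty$ on $\{X<-\zeta\}$. As $H$ is increasing and regularly varying with index one at zero, Fatou's lemma gives $\liminf T/C>1$. Both values are negative, so $C>T$. $\square$

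**Proof of Theorem 3.** *Step 1: boundary expansions.* For $\theta=(\mathbf u,s)$, define
$$S_\theta=\{|t+\mathbf x^\top\mathbf u|\le q+s\},\qquad \delta_\theta=s-\mathrm{sign}(t)\,\mathbf x^\top\mathbf u.$$
Take $t$ and $d-1$ further linear functions $\mathbf w$ of $\mathbf z$ as coordinates. Their joint density is continuous and bounded by $c_1e^{-c_2\|\mathbf w\|}$.

For fixed $\mathbf w$ and small $\theta$, $S_\theta$ is an interval in $t$. Its end points are displaced outwards from $\pm q$ by $\delta_\theta\{1+O(\|\mathbf u\|)\}$, with $\delta_\theta$ evaluated at $t=\pm q$. Integrating over these displacements and using dominated convergence gives
$$P(S_\theta)=\lambda+\int\delta_\theta\,d\nu+o(\|\theta\|), \tag{9}$$
$$E[\{\psi(t)-\psi(q)\}(1_{S_\theta}-1_{S_0})]=\tfrac12\psi'(q)\int\delta_\theta^2\,d\nu+o(\|\theta\|^2), \tag{10}$$
$$E[\{(t+\mathbf x^\top\mathbf u)^2-(q+s)^2\}(1_{S_\theta}-1_{S_0})]=-q\int\delta_\theta^2\,d\nu+o(\|\theta\|^2). \tag{11}$$

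*Step 2: the local process.* Let
$$m_\theta=\{l(\mathbf x,y;\beta_0+\mathbf u)-\psi(q)\}1_{S_\theta}-\{l(\mathbf x,y;\beta_0)-\psi(q)\}1_{S_0}.$$
Since $E[l(\mathbf x,y;\beta)\mid\mathbf x]=\psi(t)-\mathrm{KL}\{F(t),F(\mathbf x^\top\beta)\}$, (10) yields
$$Em_\theta=-\tfrac12\mathbf u^\top\mathcal I_\lambda\mathbf u+\tfrac12\psi'(q)\int\delta_\theta^2\,d\nu+o(\|\theta\|^2). \tag{12}$$

For small $r$, the class $\{m_\theta:\|\theta\|\le r\}$ is uniformly bounded and VC-subgraph. It has an envelope proportional to
$$\min(1,r\|\mathbf x\|)+1\{\,||t|-q|\le r(1+\|\mathbf x\|)\},$$
whose second moment is $O(r)$. On $\{|t|=q\}$, we have $l(\mathbf x,y;\beta_0)-\psi(q)=\{y-F(t)\}L(t)$, with conditional variance $\tau^2$. The calculation of Step 1 therefore gives $E(m_\theta-m_{\theta'})^2=O(\|\theta-\theta'\|)$ and
$$r^{-1}E(m_{r\theta}-m_{r\theta'})^2\to\tau^2\int|\delta_\theta-\delta_{\theta'}|\,d\nu\qquad(r\downarrow0).$$

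Let $P_n$ be the empirical measure. These are the entropy, envelope, and covariance conditions of van der Vaart (1998, Theorem 19.28). Thus $n^{2/3}(P_n-P)m_{n^{-1/3}\theta}$ converges weakly, uniformly on compact sets, to a continuous centered Gaussian process with the increment variances just displayed.

*Step 3: the sample threshold.* Put $\hat s(\mathbf u)=R_{n,\lambda}(\beta_0+\mathbf u)-q$. Sample slabs have probability $\lambda+O_p(n^{-1/2})$ uniformly. Hence (9) and monotonicity in $s$ imply
$$\hat s(\mathbf u)=\bar{\mathbf x}^\top\mathbf u+o(\|\mathbf u\|)+O_p(n^{-1/2})$$
uniformly near zero. At $s=\bar{\mathbf x}^\top\mathbf u$, we have $\delta_\theta=-\xi^\top\mathbf u$.

Up to a term free of $\mathbf u$ and a uniform error $O(1/n)$, $(h/n)A_{n,\lambda}(\beta_0+\mathbf u)$ equals $P_nm_{(\mathbf u,\hat s(\mathbf u))}$. Combining this with Step 2, we obtain, uniformly on compact sets,
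$$n^{2/3}\lambda\{A_{n,\lambda}(\beta_0+n^{-1/3}\mathbf u)-A_{n,\lambda}(\beta_0)\}\Rightarrow Z(\mathbf u)-\tfrac12\mathbf u^\top J\mathbf u. \tag{13}$$

*Step 4: parts (a) and (b).* Clearly $\xi^\top\beta_0=0$ on $\{|t|=q\}$. Conversely, suppose $\xi^\top\mathbf u=0$ $\nu$-almost everywhere. Then $\mathbf x^\top\mathbf u-(\bar{\mathbf x}^\top\mathbf u)t/q$ vanishes on both hyperplanes $t=\pm q$, so $\mathbf u$ is a multiple of $\beta_0$.

As $p\ge2$, $Z$ is therefore a nondegenerate Brownian motion along some line through zero. The limit in (13) thus has an almost surely positive supremum over the unit ball. If $n^{1/3}(\hat\beta-\beta_0)\to0$ in probability, the left side of (13) would tend to zero at the estimator. This contradicts its near-optimality and proves (a).

For (b), the entropy and envelope bounds of Step 2 allow us to apply Kim and Pollard (1990, Lemma 4.1). For each $\epsilon>0$, it gives
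$$|(P_n-P)m_\theta|\le\epsilon\|\theta\|^2+O_p(n^{-2/3})$$
uniformly near zero. Together with (12), Step 3, consistency, and positive definiteness of $J$, this gives $\hat\beta-\beta_0=O_p(n^{-1/3})$.

Since $Z$ is constant in the direction $\beta_0$, any maximizer of the limit lies in $\{\mathbf u:\mathbf u^\top J\beta_0=0\}$. On that subspace, $Z$ has nondegenerate increments. The maximizer thus exists and is unique (Kim and Pollard 1990, Lemmas 2.5–2.6), and it is nonzero by the proof of (a). The argmax theorem completes the proof of (b).

*Step 5: part (c).* Consistency follows from Theorems 1 and 2. By Appendix A, the function
$$N(\beta)=\int_0^\lambda R_\alpha(\beta)^2\,d\alpha=E[(\mathbf x^\top\beta)^2;S_\lambda(\beta)]$$
is convex near $\beta_0$. Choose $s$ so that $P(S_\theta)=\lambda$. Then (9) and (11) show that the quadratic term of $N(\beta_0+\mathbf u)$ is
$$E[(\mathbf x^\top\mathbf u)^2;S_0]-q\int(\xi^\top\mathbf u)^2\,d\nu.$$
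By convexity, this term is nonnegative. Consequently,
$$\mathbf u^\top J\mathbf u\ge E[\{I(t)-f(q)L(q)/q\}(\mathbf x^\top\mathbf u)^2;S_0].$$
The right side is positive for $\mathbf u\ne0$, because $f(q)L(q)/q\le f(q)L'(q)=I(q)<I(t)$ for $|t|<q$. $\square$

**Proof of Theorem 4.** Suppose that every $\beta_0$ with a nonzero slope is the unique maximizer. Put $\Delta(s)=\rho(1,s)-\rho(0,s)$ and $w_\beta=w\{G_\beta(|\mathbf x^\top\beta|)\}$. As in the theory of proper scoring rules (Savage 1971), add the inequalities $Q(\beta;\beta)>Q(\gamma;\beta)$ and $Q(\gamma;\gamma)>Q(\beta;\gamma)$. The correction $c$ cancels, leaving
$$E\big[\{F(\mathbf x^\top\beta)-F(\mathbf x^\top\gamma)\}\{\Delta(\mathbf x^\top\beta)w_\beta-\Delta(\mathbf x^\top\gamma)w_\gamma\}\big]>0\qquad(\beta\ne\gamma). \tag{14}$$
For bounded $\beta$, the index is uniformly bounded on $\{w_\beta>0\}$. This justifies the limits below.

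Let $X$ be one coordinate of $\mathbf z$, with distribution function $G$. Take $\mathbf x^\top\beta=a+sX$ and $\mathbf x^\top\gamma=a-sX$, with $a>0$. As $s\downarrow0$, $w_\beta\to w\{G(X)\}$ and $w_\gamma\to w\{1-G(X)\}$ almost surely. Dividing (14) by $2s$, we obtain
$$f(a)\Delta(a)\int_0^{1/2}\{G^{-1}(\alpha)-G^{-1}(1-\alpha)\}\{w(\alpha)-w(1-\alpha)\}\,d\alpha\ge0.$$
The integral is strictly negative, so $\Delta(a)\le0$. For $a<0$, the two limiting weights are interchanged, so $\Delta(a)\ge0$. By continuity, $\Delta(0)=0$.

Next take $\gamma=r\beta$, for which $w_\gamma=w_\beta$. Let $r\downarrow0$ and then $s\downarrow0$ in (14). This gives $\{F(a)-\frac12\}\Delta(a)\int w\ge0$. Hence $\Delta\equiv0$, which contradicts (14). $\square$

**Proof of Proposition 1.** For any set $S$ determined by $\mathbf x$, Pinsker's inequality gives
$$E[l(\mathbf x,y;\beta_0)-l(\mathbf x,y;\beta);S]\ge2E[\{F(\mathbf x^\top\beta)-F(t)\}^2;S].$$
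By compactness, the right side is bounded away from zero uniformly over $P(S)\ge\lambda/2$ and over $\beta\in B$ outside any neighborhood of $\beta_0$. The uniform law over slabs and parameters shows that $\hat\beta^k$ is consistent for $k\ge1$.

For $k\ge2$, the slab used to compute $\hat\beta^k$ thus converges to $S_\lambda(\beta_0)$. The functions $l'(\mathbf x,y;\beta_0)1_S$, indexed by slabs $S$, form a Donsker class, and all of them have mean zero. The normalized score therefore converges to $N(0,\mathcal I_\lambda)$. The Hessian, normalized by $n$, converges to $-\mathcal I_\lambda$, because $\|l''\|\le\|\mathbf x\|^2$. A Taylor expansion gives the result. $\square$

**Proof of (4) and (5).** For logit, $1-F(t)=e^{-t}/(1+e^{-t})$ is concave in $e^{-t}$, and $W$ is the upper-tail mean of $e^{-t}$. Jensen's inequality gives (4).

Next, $H\{F(\sqrt s)\}=\frac12\int_0^\infty f(\sqrt{s+r})\,dr$. The function $f(\sqrt s)$ is log-convex, since its logarithmic derivative $-\tanh(\sqrt s/2)/(2\sqrt s)$ increases. Hence $\ln H\{F(\sqrt s)\}$ is convex and lies above its tangent at zero, whose slope is $-k$. This is (5). $\square$
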